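# OPTIMAL RATES, EFFICIENT AVERAGING AND QUASI-MONTE CARLO ACCELERATION FOR STOCHASTIC GRADIENT ALGORITHMS WITH PERIODIC GAUSSIAN KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-based stochastic gradient algorithm adds one Gaussian of decreasing bandwidth per drawing and never revises its coefficient. We determine its speed on the $d$-dimensional torus.

For a strongly monotone equation with solution in $H^s$, and suitable steps, the last iterate has the minimax mean square error $n^{-2s/(2s+d)}$ for every $s>0$, although the kernel is positive.

For Bermudan options with bounded transition densities, marginal densities bounded below, $s>d$ and a margin condition, the averaged price is asymptotically normal with the efficient variance.

For infinitely smooth continuation values, the algorithm inherits the integration rate of the sequence that drives it, up to an arbitrarily small loss. In the Black–Scholes model, after a change of variables and with dispersed starting points, scrambled Sobol' points therefore beat the Monte Carlo exponent for bounded Lipschitz payoffs. If the maximum is also mollified, any low-discrepancy sequence gives prices and hedging values with error $O(n^{-1+\delta})$, for compactly supported piecewise smooth payoffs with transversal ties.

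## 1. Introduction

The price of a Bermudan option solves a dynamic programming equation whose unknowns are functions. Regression methods such as [TV99] look for them in a space chosen beforehand. Barty, Girardeau, Roy and Strugarek [BGRS06] proposed instead to correct the current estimate, after each trajectory, by a Gaussian whose height is proportional to the temporal difference and whose bandwidth tends to zero.

Their convergence theorem gives no rate, and three choices in their implementation rest on experiments and analogies. The decay of the steps is to be selected by trial. The iterates are averaged, because averaging is efficient in finite dimension [PJ92]. The trajectories come from low-discrepancy sequences, because these integrate a fixed function well.

None of these transfers is evident. A positive kernel normally exploits only two derivatives. The mean update is a compact operator, so the spectral gap required in [PJ92] is missing. Quasi-random points are dependent, and they are fed to a nonsmooth integrand built from the earlier points.

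Our starting observation is that *the decrease of the bandwidth supplies the missing gap*. Measure the error in the norm reproduced by the current kernel. The equation damps its low frequencies, and the change of norm from one iteration to the next damps the high ones. From this we obtain:

- steps that give the minimax rate for every smoothness, with no logarithm and no averaging (Theorem 2.3);
- a Polyak–Juditsky theorem for the continuation values, and efficiency of the price (Theorem 3.1);
- a deterministic rate for general driving sequences (Theorem 4.1), which gives Black–Scholes exponents above $1/2$, and arbitrarily close to $1$ with a mollified maximum (Corollary 4.2).

For options, all three results need sampling densities bounded below on a torus. The last two need the further conditions listed in the abstract. The results are asymptotic, and their constants depend on the dimension and on the number of dates.

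Section 2 contains the framework, the earlier work and the rate of the last iterate. Section 3 treats averaging, and Section 4 treats low-discrepancy sequences.

## 2. Theoretical framework

### 2.1. Problem

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $\chi_\nu(x)=e^{2i\pi\nu\cdot x}$ for $\nu\in\mathbb Z^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T,dx)$, summed over components for families of functions. The sign $\lesssim$ hides constants that do not depend on the iteration.

The unknown is a finite family $Q^*=(Q^*_j)$ of real functions on $\mathbb T$. A drawing provides points $X_j\in\mathbb T$ and, for any continuous family $Q$, residuals $\Delta_j(Q)$. The mean field $F$ is defined by

$$\mathbb E\sum_j\Delta_j(Q)\varphi_j(X_j)=\langle F(Q),\varphi\rangle .$$

We assume that, for some $\mu,L>0$ and with $e=Q-Q^*$,

$$\langle F(Q),e\rangle\le-\mu\|e\|^2,\qquad \|F(Q)\|\le L\|e\|,\qquad \mathbb E|\Delta(Q)|^2\le L^2(1+\|e\|^2).\tag{1}$$

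Regression, where $\Delta(Q)=Y-Q(X)$, is an example when $Y$ is square integrable and the density of $X$ is bounded above and below. But $F$ need not be linear, nor a gradient.

Our main example is a Bermudan option. Let $(X_j)_{0\le j\le N}$ be a Markov chain in $\mathbb T$, with bounded payoffs $g_j\ge0$ and discount factors $R_j=R_j(X_j,X_{j+1})\ge0$. With $Q_N=Q_N^*=0$, put for $j<N$

$$\Delta_j(Q)=R_j\max(g_{j+1},Q_{j+1})(X_{j+1})-Q_j(X_j).\tag{2}$$

The continuation values $Q^*$ are characterized by $\mathbb E[\xi_j\mid X_j]=0$, where $\xi_j=\Delta_j(Q^*)$. We call $Q_0^*$ the price. Suppose that each $X_j$, $j<N$, has a density $p_j$ and that

$$0<p_-\le p_j\le p_+,\qquad \mathbb E[R_j^2\varphi(X_{j+1})^2]\le\Lambda^2\|\varphi\|^2\quad\text{for all }\varphi.\tag{3}$$

Since the maximum is 1-Lipschitz, the last two conditions of (1) hold, and

$$\langle F_j(Q),e_j\rangle\le-p_-\|e_j\|^2+\Lambda\sqrt{p_+}\,\|e_j\|\,\|e_{j+1}\|.$$

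We weight the dates, as in [BGRS06]: multiply $Q_j$ and $\Delta_j$ by $(2\Lambda\sqrt{p_+}/p_-)^j$. Then (1) holds with $\mu=p_-/2$. This rescaling commutes with the algorithm below and only changes constants.

If $X_0$ is deterministic, $Q_0$ is a number. We regard it as a function on a one-point torus, with density $1$ and kernel $1$.

### 2.2. Algorithm

Fix $0<b<1/d$. Put $\eta_0=1$, $\eta_k=k^{-b}$ and

$$G_k(x)=(\pi\eta_k^2)^{-d/2}\sum_{l\in\mathbb Z^d}e^{-|x+l|^2/\eta_k^2},\qquad\text{so that}\qquad \widehat G_k(\nu)=e^{-\pi^2\eta_k^2|\nu|^2}.$$

**Algorithm 2.1.** *Start from $Q^1=0$. At step $k$, make a drawing, with points $X_j^k$ and residuals $\Delta_j^k$ evaluated at $Q^k$, and set*

$$Q_j^{k+1}=Q_j^k+\gamma_k\,\Delta_j^k\,G_k(\cdot-X_j^k).$$

For the residuals (2), this is Algorithm 2.1 of [BGRS06] with a periodized Gaussian. Their step is $\rho^k=\gamma_k(\pi\eta_k^2)^{-d/2}$.

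### 2.3. Comparison with earlier recursive methods

For regression, the recursion goes back to Révész [Rév77]. Mokkadem, Pelletier and Slaoui [MPS09] obtain the rate that corresponds to two derivatives. Hu [Hu11] studies regularized online regression with varying Gaussians. Optimal rates at higher smoothness are known for averaged least squares with a fixed kernel [DB16], and for gradient methods with growing truncated bases [ZS22, BCS25]. Temporal differences with a fixed kernel are analysed in [BKB22]. In deterministic approximation, correcting residuals at decreasing scales is a known way to restore convergence [Wen10]. To our knowledge, Theorem 2.3 is new even for regression.

Inference from averaged kernel gradients is developed for least squares in [LSY23]. The variance in Theorem 3.1 has the form of the efficiency bound of Kallus and Uehara [KU20] for a *given* policy. Efficient estimators such as theirs estimate occupation weights separately. Algorithm 2.1 does not, and it has to learn the policy as well.

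Low-discrepancy sequences were brought into stochastic approximation in [LPS90]; see also [LP12]. Faster rates than Monte Carlo are obtained in [CDBM20, LM22, LMD22]. All these works concern a parameter of fixed finite dimension.

### 2.4. Convergence proof

The kernel $G_k$ reproduces the norm $\|u\|_k^2=\sum_\nu|\hat u(\nu)|^2/\widehat G_k(\nu)$. These norms decrease with $k$ and dominate $\|\cdot\|$. We have

$$\langle u,G_k(\cdot-x)\rangle_k=u(x),\qquad \|G_k(\cdot-x)\|_k^2=G_k(0)\lesssim\eta_k^{-d},$$

$$\langle u,G_k*h\rangle_k=\langle u,h\rangle,\qquad \|G_k*h\|_k\le\|h\|.$$

For $r\ge0$, comparison of the weights and the Cauchy–Schwarz inequality give

$$\|u\|_{H^r}\lesssim\eta_k^{-r}\|u\|_k,\qquad \sum_\nu(1+|\nu|)^r|\hat u(\nu)|\lesssim\eta_k^{-r-d/2}\|u\|_k.\tag{4}$$

The next lemma is the gap announced in the introduction.

**Lemma 2.2.** *Let $A\ge1$ and $C_A=Ae^{2A/b}$. For $k\ge2A$,*

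$$\|u\|_k^2\le\Big(1-\frac Ak\Big)\|u\|_{k-1}^2+\frac{C_A}k\|u\|^2 .$$

*Proof.* We compare the weights of a frequency $\nu$. Put $t=\pi^2\eta_{k-1}^2|\nu|^2$. The old weight is $e^t$. Since $\eta_k^2\le(1-b/k)\eta_{k-1}^2$, the new one is at most $e^te^{-bt/k}$. If $t\ge2A/b$, this is at most $e^te^{-2A/k}\le(1-A/k)e^t$. Otherwise it is at most $e^t\le(1-A/k)e^t+C_A/k$. $\square$

In general $\|Q^*\|_k=\infty$, so we compare the iterates with a moving target $f^k$. Let $\phi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be affine in between. Put $\widehat{f^k}(\nu)=\phi(\eta_k|\nu|)\widehat{Q^*}(\nu)$. Two successive multipliers differ by $O(1/k)$, and only where $1/\eta_k\le|\nu|\le2/\eta_{k+1}$. Hence, if $Q^*\in H^s$ and $0\le r\le s$,

$$\|f^k-Q^*\|_{H^r}\lesssim\eta_k^{s-r},\qquad\|f^{k+1}-f^k\|_k\lesssim\eta_k^s/k.\tag{5}$$

**Theorem 2.3.** *Assume (1), with $Q^*\in H^s$ for some $s>0$. Let the drawings be independent, and let $\gamma_k=c/k$ with $c\ge12e^{6/b}/\mu$. Then, for $0\le r\le s$,*

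$$\mathbb E\|Q^n-Q^*\|_{H^r}^2\le C\,n^{2br}\big(n^{-2bs}+n^{-1+bd}\big).$$

*The constant depends on the equation only through $\mu$, $L$ and a bound on $\|Q^*\|_{H^s}$. In particular, $b=1/(2s+d)$ gives*

$$\mathbb E\|Q^n-Q^*\|_{H^r}^2\le C\,n^{-2(s-r)/(2s+d)}.$$

*Proof.* Put $e^k=Q^k-Q^*$, $u^k=Q^k-f^k$ and $V_k=\|u^k\|_{k-1}^2$. Let $\mathbb E^k$ be the expectation given the drawings before the $k$-th. By (1), each $\mathbb EV_k$ is finite, so we may take $k$ large.

1. By the reproducing property,

$$\mathbb E^k\|Q^{k+1}-f^k\|_k^2=\|u^k\|_k^2+2\gamma_k\langle F(Q^k),u^k\rangle+\gamma_k^2G_k(0)\,\mathbb E^k|\Delta^k|^2 .$$

By (1) and (5), $2\langle F(Q^k),u^k\rangle\le-\mu\|e^k\|^2+C\eta_k^{2s}$. Also $\gamma_kG_k(0)L^2\le\mu/2$ for large $k$, and $\|e^k\|^2\ge\frac12\|u^k\|^2-C\eta_k^{2s}$. Therefore

$$\mathbb E^k\|Q^{k+1}-f^k\|_k^2\le\|u^k\|_k^2-\tfrac\mu4\gamma_k\|u^k\|^2+C\gamma_k(\eta_k^{2s}+\gamma_k\eta_k^{-d}).$$

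2. Apply Lemma 2.2 to $u^k$ with $A=3$. Since $\mu\gamma_k/4\ge C_3/k$, the first two terms on the right add up to at most $(1-3/k)V_k$.

3. We have

$$V_{k+1}\le(1+1/k)\|Q^{k+1}-f^k\|_k^2+(1+k)\|f^{k+1}-f^k\|_k^2 .$$

With (5), this gives $\mathbb EV_{k+1}\le(1-2/k)\mathbb EV_k+C\gamma_k(\eta_k^{2s}+\gamma_k\eta_k^{-d})$. Iterating,

$$\mathbb EV_n\lesssim n^{-2}+\sum_{k<n}(k/n)^2\,\gamma_k(\eta_k^{2s}+\gamma_k\eta_k^{-d}).\tag{6}$$

The right side is $O(n^{-2bs}+n^{-1+bd})$. We conclude by (4) and (5). $\square$

This is the minimax rate for a regression function and its derivatives [Sto82]. It cannot be improved for options either, since $Q^*_{N-1}$ is a regression function. In the notation of [BGRS06], an optimal choice of steps is thus

$$\rho^k\asymp k^{-2s/(2s+d)},\qquad\varepsilon^k=k^{-d/(2s+d)},$$

with a large enough constant in $\rho^k$. The same choice is optimal for the derivatives, that is, for the hedging values.

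## 3. Acceleration by averaging

### 3.1. Efficiency of the averaged price

Consider a Bermudan option with $R_j=1$ and $X_0$ deterministic. Put $\bar Q^n=\frac1n\sum_{k\le n}Q^k$. Let $\tau$ be the first date $j\ge1$ at which $g_j(X_j)\ge Q_j^*(X_j)$, and define

$$w_j(x)=\mathbb P(\tau>j\mid X_j=x).$$

**Theorem 3.1.** *Assume that the chain has bounded transition densities. Assume that for $1\le j<N$ we have $p_j\ge p_->0$, $Q_j^*\in H^s$ with $s>d$, and*

$$\operatorname{Leb}\{|Q_j^*-g_j|\le t\}\le Ct\quad\text{for all }t>0.\tag{7}$$

*Take independent drawings, $\frac1{2s}<b<\frac1{2d}$ and $\gamma_k=\log(k+1)/k$. Then $\sqrt n\,\langle\bar Q^n-Q^*,v\rangle$ has a centered Gaussian limit for every $v\in L^2$. In particular,*

$$\sqrt n\,(\bar Q_0^n-Q_0^*)-\frac1{\sqrt n}\sum_{k\le n}\sum_{j<N}w_j(X_j^k)\,\xi_j^k\longrightarrow0\quad\text{in }L^1.\tag{8}$$

*The limiting variance $\sum_j\mathbb E[w_j(X_j)^2\xi_j^2]$ is the semiparametric efficiency bound for the price in the model of Markov chains with unknown transitions. It is at most $\operatorname{Var}g_\tau(X_\tau)$.*

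So the algorithm is asymptotically at least as accurate as plain Monte Carlo with the optimal exercise rule known in advance.

### 3.2. Convergence proof

Call a sequence *negligible* if it is $O(n^{-1/2-\epsilon})$ for some $\epsilon>0$. By the choice of $b$, both $\eta_n^s$ and $\varrho_n:=\gamma_n\eta_n^{-d}$ are negligible.

Condition (3) holds and $k\gamma_k\to\infty$, so the proof of (6) applies. With (4), (5) and the Sobolev embedding, it gives $\mathbb E\|e^k\|_\infty^2\to0$.

**1. Linearization.** Let $P_j$ be the transition operator from date $j$. Put $I_j=\mathbf 1_{\{Q_j^*>g_j\}}$ and $\Gamma_j=|Q_j^*-g_j|$. With $e_N=0$, define

$$(\mathcal De)_j=p_j\big(P_j(I_{j+1}e_{j+1})-e_j\big).$$

Then $F_j(Q^k)=(\mathcal De^k)_j+p_jP_jr^k_{j+1}$, where

$$r_j^k=\max(g_j,Q_j^k)-\max(g_j,Q_j^*)-I_je_j^k,\qquad 0\le r_j^k\le(|e_j^k|-\Gamma_j)^+.$$

The algorithm reads $e^{k+1}=e^k+\gamma_kG_k*(F(Q^k)+\zeta^k)$. The random measures $\zeta_j^k=\Delta_j^k\delta_{X_j^k}-F_j(Q^k)\,dx$ are martingale differences. Since $|\Delta^k|\lesssim1+\|e^k\|_\infty$,

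$$\mathbb E\langle\zeta^k,\varphi\rangle^2\lesssim\|\varphi\|^2\quad\text{for continuous deterministic }\varphi.\tag{9}$$

Write $e^k=z^k+y^k$, where $z^1=0$ and $z^{k+1}=z^k+\gamma_kG_k*(\mathcal Dz^k+\zeta^k)$.

**2. The linear part.** First replace $\zeta^k$ by deterministic inputs $h^k\in L^2$. In the rescaled variables of §2.1, $\mathcal D$ is bounded and $\langle\mathcal Dz,z\rangle\le-\mu\|z\|^2$. Expanding the square and using Lemma 2.2 with $A=4$, we get for large $k$

$$\|z^{k+1}\|_k^2\le(1-4/k)\|z^k\|_{k-1}^2-\tfrac\mu2\gamma_k\|z^k\|^2+C\gamma_k\|h^k\|^2.\tag{10}$$

Divide by $\gamma_k$, note that $(1-4/k)/\gamma_k\le1/\gamma_{k-1}$, and sum. The first few steps only affect the constant, so

$$\gamma_n^{-1}\|z^{n+1}\|_n^2+\sum_{k\le n}\|z^k\|^2\lesssim\sum_{k\le n}\|h^k\|^2.\tag{11}$$

Let $\bar z^n=\frac1n\sum_{k\le n}z^k$. Each of $z_j^n(x)$, $\langle z^n,v\rangle$ and $\langle\bar z^n,v\rangle$ is a linear form $\sum_k\langle h^k,\varphi^k\rangle$ in the inputs. The $\varphi^k$ are deterministic and smooth, since $h^k$ enters only through $G_k*h^k$. The squared norm of such a form is $\sum_k\|\varphi^k\|^2$, and (11) and (4) bound it.

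The same representation holds for the inputs $\zeta^k$. By (9) and the orthogonality of martingale differences,

$$\sup_x\mathbb E\,z_j^n(x)^2\lesssim\varrho_n,\qquad\mathbb E\langle z^n,v\rangle^2\lesssim\gamma_n\|v\|^2,\qquad\mathbb E\langle\bar z^n,v\rangle^2\lesssim\|v\|^2/n.\tag{12}$$

**3. The remainder.** We show that $\mathbb E\|y^n\|$ and $\mathbb E\|r^n\|_{L^1}$ are negligible.

We have $r_j^n\le(|z_j^n|-\Gamma_j)^++|y_j^n|$, and $(|z|-\Gamma)^+\le\min(|z|,z^2/\Gamma)$. By (12) and (7),

$$\mathbb E\int(|z_j^n|-\Gamma_j)^+\lesssim\int\min\big(\sqrt{\varrho_n},\,\varrho_n/\Gamma_j\big)\lesssim\varrho_n\log n,$$

which is negligible. So it suffices to treat $y$, which we do backwards in $j$. We have $y_j^1=-Q_j^*$ and

$$y_j^{k+1}=y_j^k+\gamma_kG_k*\big(p_j(h^k-y_j^k)\big),\qquad h^k=P_j(I_{j+1}y_{j+1}^k+r_{j+1}^k).$$

For $j=N-1$, $h^k=0$. For smaller $j$, $\mathbb E\|h^k\|$ is negligible by induction, because $P_j$ is bounded from $L^1$ to $L^\infty$. The function $\tilde u^k=y_j^k+Q_j^*-f_j^k$ satisfies

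$$\tilde u^{k+1}=\tilde u^k-\gamma_kG_k*(p_j\tilde u^k)+\gamma_kG_k*\big(p_j(h^k+Q_j^*-f_j^k)\big)-(f_j^{k+1}-f_j^k).$$

Inequality (10) also holds with $\mathcal D$ replaced by multiplication by $-p_j$. Hence the homogeneous recursion multiplies the kernel norm by $O((k/n)^2)$ between steps $k$ and $n$. By (5),

$$\mathbb E\|y_j^n\|\lesssim\eta_n^s+n^{-2}+\sum_{k<n}(k/n)^2\gamma_k\big(\mathbb E\|h^k\|+\eta_k^s\big),$$

which is negligible. Together with (12), and writing $\bar e^n=\bar Q^n-Q^*$, this gives

$$\mathbb E|\langle e^n,v\rangle|\lesssim\sqrt{\gamma_n}\,\|v\|,\qquad\mathbb E|\langle\bar e^n,v\rangle|\lesssim\|v\|/\sqrt n.\tag{13}$$

**4. The limit.** Let $\psi$ be a family of real trigonometric polynomials, and define $\psi^k$ by $\gamma_kG_k*\psi^k=\psi$. Then

$$\sum_j\Delta_j^k\psi_j(X_j^k)=\langle e^{k+1}-e^k,\psi^k\rangle,\qquad\|\psi^k\|\lesssim\frac1{\gamma_k},\qquad\|\psi^{k+1}-\psi^k\|\lesssim\frac1{k\gamma_k}.$$

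Summing by parts, as in [PJ92], and using (13),

$$\mathbb E\Big|\sum_{k\le n}\sum_j\Delta_j^k\psi_j(X_j^k)\Big|\lesssim\frac1{\sqrt{\gamma_n}}+\sum_{k\le n}\frac1{k\sqrt{\gamma_k}}=o(\sqrt n).$$

The variable $\sum_j(\Delta_j^k-\xi_j^k)\psi_j(X_j^k)$ has conditional mean $\langle F(Q^k),\psi\rangle$, and its second moment tends to zero. Step 3 disposes of the terms $r^k$ in $F(Q^k)$. Hence

$$\sqrt n\,\langle\mathcal D\bar e^n,\psi\rangle+\frac1{\sqrt n}\sum_{k\le n}\sum_j\xi_j^k\psi_j(X_j^k)\longrightarrow0\quad\text{in }L^1.\tag{14}$$

Both terms have $L^1$ norm at most $C\|\psi\|$, the first one by (13). By density, (14) holds for all $\psi\in L^2$. The operator $\mathcal D$ is triangular with invertible diagonal, so we can solve $\mathcal D^*\psi=-v$. The central limit theorem then gives the Gaussian limits.

By the Markov property, $w_0=1$ and $w_{j+1}=I_{j+1}\,\mathbb E[w_j(X_j)\mid X_{j+1}=\cdot\,]$. So the sum $\langle\mathcal De,w\rangle$ telescopes to $-e_0$, for every $e$. Taking $\psi=w$ proves (8).

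**5. Efficiency.** Multiply the $j$-th transition density by $1+t\beta_j(x,y)$, where $\beta_j$ is bounded and $\mathbb E[\beta_j\mid X_j]=0$. The score at $t=0$ is $\sum_j\beta_j$.

Ties have probability zero by (7). Backward induction and dominated convergence show that $Q^*$ is differentiable at $t=0$, and that its derivative $\dot Q$ satisfies $(\mathcal D\dot Q)_j=-p_j\,\mathbb E[\beta_j\xi_j\mid X_j=\cdot\,]$. Pairing with $w$, and using the orthogonality of different dates,

$$\dot Q_0=\mathbb E\Big[\Big(\sum_jw_j(X_j)\xi_j\Big)\Big(\sum_j\beta_j\Big)\Big].$$

Thus $\sum_jw_j\xi_j$ represents the derivative of the price and is itself a score. It is therefore the efficient influence function [vdV98, §25.3].

Finally, $g_\tau(X_\tau)-Q_0^*=\sum_j\mathbf 1_{\{\tau>j\}}\xi_j$ has variance $\sum_j\mathbb E[w_j\xi_j^2]$, and $0\le w_j\le1$. $\square$

## 4. Low-discrepancy sequences and Brownian bridge

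### 4.1. A deterministic convergence result

We now drop all probabilistic assumptions. The points $X_j^k$ are arbitrary, $Q_N^k=Q_N^*=0$, and for $j<N$

$$\Delta_j^k=h_j^k\big(Q_{j+1}^k(X_{j+1}^k)\big)-Q_j^k(X_j^k),$$

where $h_j^k:\mathbb R\to\mathbb R$ has Lipschitz constant $k^{o(1)}$. As before, $\xi_j^k$ is this residual evaluated at $Q^*$. The hypothesis below involves only the true solution, not the iterates.

**Theorem 4.1.** *Assume that $Q^*\in C^\infty$. Assume that there are $a\in(0,1]$, $q\ge0$ and densities $p_j\ge p_->0$ such that, for all $j<N$, $\nu$ and $n$,*

$$\Big|\sum_{k\le n}\xi_j^k\chi_\nu(X_j^k)\Big|+\Big|\sum_{k\le n}\Big(\chi_\nu(X_j^k)-\int\chi_\nu p_j\Big)\Big|\le C(1+|\nu|)^q\,n^{1-a}.\tag{15}$$

*Let $\delta>0$ and $r\in\mathbb N$. Choose $b>0$ such that $4b(q+d)<a$ and $b\,(N(q+2d+1)+r)\le\delta$. Let $\gamma_k=c/k$ with $c\ge5e^{10/b}/p_-$. Then*

$$\|Q^n-Q^*\|_{C^r}=O(n^{-a+\delta}).$$

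*Proof.* Fix a date and omit its index.

**1. Stability.** We use a persistent excitation argument, as in adaptive filtering. Put $T_kv=v-\gamma_kv(X^k)G_k(\cdot-X^k)$. We claim that

$$\|T_{n-1}\cdots T_kv\|_n\lesssim(k/n)^2\|v\|_k.\tag{16}$$

For large $k$ we have $\gamma_kG_k(0)\le1$, so that $\|T_kv\|_k^2\le\|v\|_k^2-\gamma_kv(X^k)^2$.

Take $m$ large, $B=\lceil m^{1-a/2}\rceil$ and $\|v^m\|_m=1$. Put $v^{k+1}=T_kv^k$ and $W_k=\|v^k\|_k^2$ for $m\le k\le m+B$. Then $W_k$ is nonincreasing, and Lemma 2.2 with $A=5$ gives

$$W_{k+1}\le W_k-\gamma_kv^k(X^k)^2-\frac{5}{k+1}W_{k+1}+\frac{C_5}{k+1}\|v^{k+1}\|^2.\tag{17}$$

By (4), $\|v^k\|_\infty\lesssim\eta_m^{-d/2}$, hence $\|v^k-v^m\|_\infty\lesssim(B/m)\eta_m^{-3d/2}$. It follows that

$$\|(v^k)^2-(v^m)^2\|_\infty\lesssim m^{-a/2}\eta_m^{-2d}=o(1).$$

Expanding $(v^m)^2$ in a Fourier series, and using (15) and (4),

$$\Big|\frac1B\sum_{k=m}^{m+B-1}v^m(X^k)^2-\int(v^m)^2p\Big|\lesssim m^{-a/2}\eta_m^{-2q-d}=o(1).$$

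Both bounds are uniform in $v^m$. Summing (17) over the block yields

$$W_{m+B}\le1-\frac Bm\Big(5W_{m+B}+(cp_--C_5)\|v^m\|^2-o(1)\Big).$$

Since $cp_-\ge C_5$, we get $W_{m+B}\le(1+B/m)^{-4}$ for large $m$. Chaining the blocks proves (16). Indeed, a last incomplete block does not increase the norm, and the first few steps only affect the constant.

**2. Removal of the noise.** Write $\Delta^k=\xi^k+\epsilon_k-e^k(X^k)$, where $\epsilon_k$ is caused by the error at the next date. Suppose that $|\epsilon_k|\lesssim k^{-a'}$ with $a'\le a$. Put

$$S^k=\sum_{i<k}\xi^i\delta_{X^i},\qquad Z^k=\gamma_kG_k*S^k,\qquad \tilde Z^k=(\gamma_{k+1}G_{k+1}-\gamma_kG_k)*S^{k+1}.$$

Then $Z^{k+1}-Z^k=\gamma_k\xi^kG_k(\cdot-X^k)+\tilde Z^k$. The multiplier defining $\tilde Z^k$ is $O\big(k^{-2}(1+\eta_k^2|\nu|^2)\widehat G_{k+1}(\nu)\big)$. So (15) gives

$$\|Z^k\|_k+k\|\tilde Z^k\|_{k+1}\lesssim k^{-a}\eta_k^{-q-d/2}.$$

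The function $v^k=Q^k-f^k-Z^k$ satisfies $v^{k+1}=T_kv^k+\iota^k$, with

$$\iota^k=\gamma_k\big(\epsilon_k-(Z^k+f^k-Q^*)(X^k)\big)G_k(\cdot-X^k)-(f^{k+1}-f^k)-\tilde Z^k.$$

Here (5) holds for every $s$. With (4), we obtain $\|\iota^k\|_{k+1}\lesssim k^{-1-a'}\eta_k^{-q-3d/2}$. By (16), $\|v^n\|_n\lesssim n^{-a'}\eta_n^{-q-3d/2}$. Using (4) again, for every $r'\in\mathbb N$,

$$\|e^n\|_{C^{r'}}\lesssim n^{-a'}\eta_n^{-q-2d-r'}.\tag{18}$$

**3. Backward induction.** At date $N-1$ we have $\epsilon_k=0$, so we take $a'=a$. By (18) with $r'=0$ and the Lipschitz bound on $h_j^k$, each earlier date lowers $a'$ by at most $b(q+2d+1)$. The choice of $b$ and (18) with $r'=r$ finish the proof. $\square$

### 4.2. Application to the Black–Scholes model

Let the log-prices $Y_j\in\mathbb R^d$ have independent, identically distributed, nondegenerate Gaussian increments. Let $\tilde g_j\ge0$ be bounded discounted payoffs, and $\tilde Q_j$ the continuation values.

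We move this problem to the torus without approximating it. Draw $Y_0$ with independent standard Cauchy coordinates, and put

$$X_j=\theta(Y_j),\qquad\theta(y)=\big(\pi^{-1}\arctan y_i\big)_{i\le d},\qquad\omega(y)=\prod_{i\le d}\frac1{\cosh y_i}.$$

Take $g_j\circ\theta=\omega\tilde g_j$ and $R_j=\omega(Y_j)/\omega(Y_{j+1})\le e^{|Y_{j+1}-Y_j|_1}$. Then $Q_j^*\circ\theta=\omega\tilde Q_j$. This is a Schwartz function, because $\tilde Q_j$ is a Gaussian convolution of a bounded function. Hence $Q_j^*\in C^\infty(\mathbb T)$. If the payoffs have compact support, the same holds with $\omega=1$.

Given the increments, $X_j$ has a density between $\Pi^{-1}$ and $\Pi$, where $\Pi=\prod_i\big(2+2(Y_j-Y_0)_i^2\big)$. So (3) holds, and Theorem 2.3 applies for every $s$.

A trajectory is generated from a point $U\in(0,1)^D$, with $D=d(N+1)$. The first $d$ coordinates $u_i$ give $Y_{0,i}=\tan\pi(u_i-\frac12)$. The others give a standard Gaussian vector $z$ through the inverse normal distribution function $\Phi^{-1}$, and the increments are affine in $z$.

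Let $D'$ bound the number of coordinates on which one pair $(Y_j,Y_{j+1})$ depends. One can always take $D'=D$. For the dyadic Brownian bridge, with $N$ a power of two, a pair involves one Gaussian vector per level, so

$$D'=d\,(2+\log_2N).$$

The estimated price at the initial log-price $y$ is $Q_0^n(\theta(y))/\omega(y)$. We say that the algorithm *has exponent $a$* if, for all $\delta>0$ and $r\in\mathbb N$, its parameters can be chosen so that this price and its derivatives up to order $r$ have error $O(n^{-a+\delta})$, locally uniformly in $y$.

For the second statement below, let $\tilde g_j=\max(0,g_{j,1},\dots,g_{j,l})$. Each $g_{j,i}$ is $C^\infty$ and equal to a negative constant outside a compact set. We take $\omega=1$. The ties are *transversal* if, at every point and every date $j\ge1$, those of $g_{j,1},\dots,g_{j,l},\tilde Q_j$ that attain the maximum have affinely independent gradients. By Sard's theorem, applied backwards in $j$, this holds after almost every addition of small constants to the $g_{j,i}$.

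We mollify the maximum with vanishing moments, a device from the quadrature of singular functions [Tor02]. Fix a small $\epsilon>0$ and an integer $\kappa\ge1/\epsilon$. Let $\sigma\in C_c^\infty(-1,1)$ have integral $1$ and vanishing moments of orders $1,\dots,\kappa-1$. Let $M$ be the maximum on $\mathbb R^{l+1}$, and put

$$M_t(v)=\int M(v+t\varsigma)\prod_i\sigma(\varsigma_i)\,d\varsigma,\qquad t_k=2^{-\epsilon\lfloor\log_2k\rfloor}.$$

The *mollified algorithm* uses $h_j^k(x)=M_{t_k}\big(g_{j+1,1}(Y^k_{j+1}),\dots,g_{j+1,l}(Y^k_{j+1}),x\big)$.

**Corollary 4.2.** *In this setting, for all $d$ and $N$:*

*(i) If the $\tilde g_j$ are bounded and Lipschitz and $(U^k)$ is an Owen-scrambled Sobol' sequence, Algorithm 2.1 almost surely has exponent $\frac12+\frac1{4D'+2}$.*

*(ii) If the payoffs have the piecewise smooth form above with transversal ties, and $(U^k)$ is any sequence in $(0,1)^D$ with star discrepancy $O(\log^Dn/n)$, the mollified algorithm has exponent $1$.*

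*Proof.* We check (15). Let $\Psi$ denote $\xi_j\chi_\nu(X_j)$ or $\chi_\nu(X_j)-\int\chi_\nu p_j$, as a function of $U$. It is bounded. We will use $\partial/\partial u_i=\pi(1+Y_{0,i}^2)\,\partial/\partial Y_{0,i}$ and

$$1+Y_{0,i}^2\lesssim(1+|z|^2)(1+Y_{j,i}^2).\tag{19}$$

**1. Scrambled points.** We use three facts from [Owe98].

- Each point is uniform.
- Each aligned block of $2^m$ points gives its exact share to every dyadic box of volume at least $2^{t_0-m}$, where $t_0$ depends only on the sequence.
- The sum of a square integrable function $\varphi$ over such a block has variance at most $C2^m\operatorname{Var}\varphi$.

By the first fact and the Borel–Cantelli lemma, $|z^k|=O(\sqrt{\log k})$ almost surely. Hence $R_j^k\le k^{o(1)}$.

We have $\xi_j=\omega(Y_j)\big(\max(\tilde g_{j+1},\tilde Q_{j+1})(Y_{j+1})-\tilde Q_j(Y_j)\big)$, and the functions in the bracket are bounded and Lipschitz. With (19),

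$$|\partial_z\Psi|\lesssim1+|\nu|,\qquad|\partial_u\Psi|\lesssim(1+|\nu|)(1+|z|^2).$$

Also $(\Phi^{-1})'(x)\lesssim1/\min(x,1-x)$. So the variance of $\Phi^{-1}$ on the $i$-th interval of length $h$ from the nearer end of $(0,1)$ is $O(i^{-2})$.

Average $\Psi$ over the dyadic cubes of side $h$ in its $D'$ variables. By the bounds above, the remainder has variance $O((1+|\nu|)^2h)$. For $h=2^{-\lfloor(m-t_0)/D'\rfloor}$, the averaged function is integrated exactly. Thus the sum of $\Psi$ over an aligned block of length $2^m$ is centered, with variance $O\big((1+|\nu|)^22^{m-m/D'}\big)$.

For $n\le2^K$, split $\{1,\dots,n\}$ into aligned blocks of distinct lengths. Put $m_0=KD'/(2D'+1)$. The blocks of length at most $2^{m_0}$ contribute $O(2^{m_0})$ in total. For each $m>m_0$, bound the largest of the $2^{K-m}$ block sums by the square root of the sum of their squares. This gives

$$\mathbb E\max_{n\le2^K}\Big|\sum_{k\le n}\Psi(U^k)\Big|\lesssim2^{m_0}+(1+|\nu|)\sum_{m>m_0}2^{K/2-m/(2D')}\lesssim(1+|\nu|)\,2^{m_0}.$$

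Multiply by $(1+|\nu|)^{-d-2}2^{-m_0-\delta K}$ and sum over $\nu$ and $K$. The result is finite. So (15) holds almost surely, with $q=d+2$ and any $a<(D'+1)/(2D'+1)$. Theorem 4.1 gives (i).

**2. Bias of the mollified maximum.** Let $v=(g_{j+1,1},\dots,g_{j+1,l},\tilde Q_{j+1})$. Since $\tilde Q_{j+1}\ge0$, $M(v)$ is the value function at date $j+1$. For a fixed $t$,

$$\mathbb E[\xi_j\chi_\nu(X_j)]=\int(M_t-M)(v(y))\,\varphi_\nu(y)\,dy.$$

Here $\varphi_\nu$ is the convolution of the Gaussian increment density with a measure of total variation at most one. Its derivatives are bounded uniformly in $\nu$. For small $t$, the integrand vanishes outside a fixed compact set.

By a partition of unity, we may work near one point. There, for small $t$, only the set $I$ of indices that attain the maximum at that point matters. If $I$ is a singleton, the integrand is zero. Otherwise fix $i_0\in I$, and put

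$$x=(v_i-v_{i_0})_{i\in I\setminus\{i_0\}},\qquad\varsigma'=(\varsigma_i-\varsigma_{i_0})_{i\in I\setminus\{i_0\}}.$$

By transversality, $y\mapsto x$ is a submersion. It sends the localized measure $\varphi_\nu\,dy$ to a smooth compactly supported density $\vartheta$, with bounds uniform in $\nu$. The localized integral equals

$$\int\max(0,\max_ix_i)\int\big(\vartheta(x-t\varsigma')-\vartheta(x)\big)\prod_i\sigma(\varsigma_i)\,d\varsigma\,dx.$$

By Taylor's formula and the vanishing moments, this is $O(t^\kappa)$. The biases of the first $n$ steps add up to $O\big(\sum_{k\le n}t_k^\kappa\big)=O(\log n)$.

**3. Integration error.** The Koksma–Hlawka inequality [Nie92, Theorem 2.11] bounds the error of an average by the star discrepancy times the Hardy–Krause variation of the integrand.

For small $t$, $M_t\circ v$ equals $\tilde Q_{j+1}$ outside a fixed compact set. By (19), the mixed first derivatives of $\Psi$ in $(u,z)$ are

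$$O\big((1+|\nu|)^Dt^{-D}(1+|z|)^{2d}\big).$$

Clip each coordinate of $z$ at $\pm2\sqrt{\log n}$. Monotone changes of the coordinates do not increase the variation. So the clipped integrand has variation $O\big((1+|\nu|)^Dt^{-D}\log^Cn\big)$. It differs from the bounded function $\Psi$ only on at most $2D$ slabs of volume at most $n^{-2}$. These contain $O(\log^Dn)$ of the first $n$ points.

Apply the inequality to the $O(\log n)$ ranges on which $t_k$ is constant, writing each range as a difference of two initial segments. With step 2, we obtain (15) with $q=D$ and $a=1-2\epsilon D$. The functions $h_j^k$ are uniformly Lipschitz, and $\epsilon$ is arbitrary. Theorem 4.1 gives (ii). $\square$

Statement (i) covers the put on the minimum of several assets, which is the main test case of [BGRS06]. We do not claim that its exponent is sharp. It shows why the dyadic bridge suits temporal differences: only pairs of consecutive dates are integrated, so the guaranteed gain is of order $1/(d\log N)$ instead of $1/(dN)$.

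## 5. Conclusion

On the torus, a decreasing bandwidth gives the kernel-based stochastic gradient algorithm the stability of a finite-dimensional recursion. Under the respective assumptions of our theorems, its last iterate is minimax for every smoothness, its averaged price is efficient, and low-discrepancy sequences improve its exponent.

Several questions remain. Our sufficient step constants grow exponentially in $1/b$, so they are not a practical tuning rule. We count trajectories and do not analyse the truncation error of the Fast Gauss Transform. Finally, the proofs do not cover unweighted Gaussians on $\mathbb R^d$ with a single starting point, where the sampling density is not bounded below.
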